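# Second-order tail dependence in dynamic spatio-temporal models with stable innovations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joint environmental extremes are assessed at high but finite probability levels $u$. For dynamic spatio-temporal models with stable innovations, existing theory gives the limit $\chi$ of the tail dependence coefficient $\chi(u)$, but not the distance between the two. We derive a second-order expansion of $\chi(u)$ with remainder $o(1-u)$. It holds in every orthant and for any number of sites, and it allows Gaussian regimes and unequal tail indices. The remainder is uniform in the number of innovations and in their loadings. For two sites and a common tail index $\lambda$, we give a necessary and sufficient condition for $\chi(u)-\chi=O(1-u)$ and identify the correction in both cases. In the stationary model, the rate of convergence can depend on a gap between eigenvalues of the transition matrix. For $1<\lambda<2$, every exponent between $1/\lambda$ and $1$ occurs, and $\chi-\chi(u)$ need not be regularly varying.

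## 1 Introduction

Floods, heat waves and pollution episodes do most damage when they affect several places together or persist in time. The usual summary of this risk is the probability $\chi(u)$ that one variable exceeds its $u$-quantile given that another does. Data inform us about $\chi(u)$ for $u<1$, while model properties are usually stated for its limit $\chi$. Comparing the two requires a rate of convergence.

Yoo et al. (2025) introduced a dynamic spatio-temporal model whose innovations switch between Gaussian and heavier-tailed regimes. Their main result, Theorem 4.1, gives $\chi$ in all four quadrants for finitely many stable innovations with a common index. Their Theorem 4.2 states that lighter innovations do not affect this limit, and their Theorem 4.4 that it vanishes at long time lags. These results build on Cooley and Thibaud (2019). Related limits are known for general stable vectors (Samorodnitsky and Taqqu, 1994, Section 4.4) and for infinite series with random coefficients (Hult and Samorodnitsky, 2008).

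Finer results are of two kinds. Hidden regular variation gives the leading term of probabilities for which the ordinary limit is zero (Resnick and Roy, 2014; Das et al., 2022). The closest such work is Forsström and Steif (2020), which treats stable vectors and contains the case $\chi=0$ of our Theorem 3.2(i) for symmetric innovations without noise. Higher-order expansions are available for univariate weighted sums (Geluk et al., 1997; Barbe and McCormick, 2009), and rates for $\chi(u)$ are known for some parametric families, such as the skew-$t$ (Fung and Seneta, 2013). We know of no result that gives $\chi(u)-\chi$ for stable linear models when $\chi>0$. The difficulty is that the tail copula has a corner for every innovation that drives joint extremes, and in a stationary model these corners can accumulate.

We make three contributions. First, we extend the limit of Yoo et al. to a second-order expansion with a uniform error bound, for finitely or infinitely many innovations. Second, we determine when the convergence is linear in $1-u$ and find the exact equivalent of $\chi-\chi(u)$ when it is not. Third, we express the rate in the stationary model through the eigenvalues of the transition matrix, and we describe $\chi(u)$ when level and time lag grow together.

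Our proofs expand in the number of large jumps, as Figueroa-López and Houdré (2009) do for univariate Lévy processes. Small jumps are controlled by a standard exponential bound (cf. Houdré and Marchal, 2004). The effect of a single corner is analogous to the short-maturity behaviour of near-the-money option prices (Mijatović and Tankov, 2016).

Section 2 recalls the model, Section 3 presents the results and examples, and Section 4 discusses them. Proofs are in the appendices.

## 2 Background

### 2.1 Stable innovations

A stable variable with index $\lambda\in(0,2)$, skewness $\kappa$ and scale $\nu$ is infinitely divisible. Its Lévy measure gives mass $\gamma_\lambda(1+\kappa)\nu^\lambda t^{-\lambda}$ to $(t,\infty)$ and $\gamma_\lambda(1-\kappa)\nu^\lambda t^{-\lambda}$ to $(-\infty,-t)$, where $\gamma_\lambda=\sin(\pi\lambda/2)\Gamma(\lambda)/\pi$.

Throughout, $\|\cdot\|$ is the maximum norm. An infinitely divisible vector with Lévy measure $\Lambda$ has the Lévy–Itô representation (Sato, 1999)

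$$
Z=\beta+G_Z+\int_{\|z\|\le1}z\,(N-\Lambda)(dz)+\int_{\|z\|>1}z\,N(dz).
$$

Here $G_Z$ is centred Gaussian and $N$ is an independent Poisson process with intensity $\Lambda$. We call $\beta$ the drift. We write $\Lambda_\delta$ for the restriction of $\Lambda$ to $\{\|z\|>\delta\}$ and $|\Lambda_\delta|$ for its mass. The notation $f\asymp g$ means that $f/g$ is bounded away from zero and infinity.

### 2.2 Additive structure of the dynamic model

The model of Yoo et al. is

$$
Y_t=\Phi\alpha_t+\epsilon_t,\qquad \alpha_t=M\alpha_{t-1}+\omega_t .
$$

The errors $\epsilon_t$ are Gaussian. The innovation $\omega_{kt}$ at knot $k$ is stable or Gaussian according to a regime label. Like those authors, we condition on the labels. Any $m$ space-time values then form a vector

$$
X=\sum_j\psi_jw_j+G,\qquad \psi_j\in\mathbb R^m .
$$

The $w_j$ are independent stable variables with parameters $(\lambda_j,\kappa_j,\nu_j)$. The independent Gaussian vector $G$, possibly zero, collects the remaining terms. The sum is finite or almost surely convergent. By the *stationary model* we mean the process started at time $-\infty$, with $M$ of spectral radius less than one, where each knot keeps its regime and parameters over time.

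Put $p=1-u$ and

$$
\chi(u)=p^{-1}\Pr\{F_i(X_i)>u,\ i=1,\dots,m\},
$$

where $F_i$ is the distribution function of $X_i$. This quantity is unchanged by shifting or positively rescaling the coordinates. Changing their signs gives the other orthants, so for $m=2$ all results apply to each of $UU$, $UL$, $LU$ and $LL$.

Each innovation defines two *rays*, $\pm\nu_j\{\gamma_{\lambda_j}(1\pm\kappa_j)\}^{1/\lambda_j}\psi_j$, both of index $\lambda_j$. List the non-zero rays as $v_\ell$, with indices $\lambda_\ell$. The Lévy measure of $X$ is

$$
\Pi(A)=\sum_\ell\int_0^\infty \mathbf 1_A(tv_\ell)\,\lambda_\ell t^{-\lambda_\ell-1}\,dt. \tag{1}
$$

We assume that every coordinate is positive on some ray.

## 3 Theoretical properties

### 3.1 A uniform second-order expansion

Define thresholds $x_i$ by $\Pi(z_i>x_i)=p$, and let $Z_i=(X_i-\xi_i)/x_i$ for a centring vector $\xi$. The Lévy measure $\Lambda$ of $Z$ has the form (1) with rays $y_{i\ell}=v_{i\ell}/x_i$. Put $q=|\Lambda_1|$ and $\langle t\rangle=\max\{-1,\min(t,1)\}$.

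For a non-empty set $I$ of coordinates, let $O=\{z:z_i>1,\ i\in I\}$. Let $\mathcal P$ be the set of rays with $y_\ell^*=\min_{i\in I}y_{i\ell}>0$. For $\ell\in\mathcal P$ define

$$
L_\ell=(y^*_\ell)^{\lambda_\ell},\qquad \varphi_\ell(z)=1-\max_{i\in I}\frac{y_\ell^*}{y_{i\ell}}(1-z_i).
$$

Each $\varphi_\ell$ is piecewise linear and $1$-Lipschitz, with $\varphi_\ell(0)=0$. Integrating along each ray gives

$$
\Lambda(O-z)=\sum_{\ell\in\mathcal P}L_\ell\{1-\varphi_\ell(z)\}^{-\lambda_\ell},\qquad \|z\|<1. \tag{2}
$$

The expansion involves a one-jump term, a corner function and a two-jump term:

$$
L=\sum_{\ell\in\mathcal P}L_\ell,\qquad
\varphi(z)=\sum_{\ell\in\mathcal P}\lambda_\ell L_\ell\langle\varphi_\ell(z)\rangle,\qquad
D=\lim_{\delta\downarrow0}\Big\{V_\delta(\Lambda,O)-\int\varphi\,d\Lambda_\delta\Big\},
$$

where

$$
V_\delta(\Lambda,O)=\tfrac12(\Lambda_\delta\otimes\Lambda_\delta)\{z+z'\in O\}-|\Lambda_\delta|\,\Lambda(O).
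$$

Lemma A.1 shows that the limit exists. Unless stated otherwise, $I=\{1,\dots,m\}$. For $I=\{i\}$ we write $O_i$ and $D_i$. The marginal quantiles require the correction

$$
\theta_i=\mathrm E\langle Z_i\rangle+\frac{D_i}{\sum_\ell\lambda_\ell(y_{i\ell})_+^{\lambda_\ell}} .
$$

Finally, let

$$
r_\lambda(p)=\begin{cases}p,&\lambda<1,\\ p\log(e/p),&\lambda=1,\\ p^{1/\lambda},&\lambda>1.\end{cases}
$$

Note that $r_\lambda(p)^2=o(p)$ for every $\lambda<2$.

**Theorem 3.1 (Second-order tail dependence).** *Suppose that all indices lie in $[\lambda_-,\lambda_+]\subset(0,2)$. Write $r=r_{\lambda_+}(p)$ and let $C_0\ge1$. There are $C,p_0>0$, depending only on $(m,\lambda_-,\lambda_+,C_0)$, with the following property. If $p\le p_0$ and*

$$
q\le C_0p,\qquad \max_i\operatorname{sd}(G_i)/x_i\le C_0r,\qquad \|\beta\|\le C_0r, \tag{3}
$$

*where $\beta$ is the drift of $Z$, then*

$$
\Big|\chi(u)-\frac{L+D+\mathrm E\varphi(Z-\theta)}{p}\Big|\le Cr^2. \tag{4}
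$$

*Moreover, $|D|\le Cp^2$, $\|\theta\|\le Cr$ and $|\mathrm E\varphi(Z-\theta)|\le CLr$.*

The conditions (3) are mild. If $|\kappa_j|\le\bar\kappa<1$, the first holds with $C_0=2m/(1-\bar\kappa)$. The second holds in every fixed model for some $C_0$, since $x_i$ is at least a constant multiple of $p^{-1/\lambda_+}$. The third can always be arranged by choosing $\xi$.

With a common index $\lambda$, the ratio $L/p$ does not depend on $p$. For $m=2$ it equals

$$
\chi=\sum_{j:\,\psi_{1j}\psi_{2j}>0}\ \min_{i=1,2}\frac{|\psi_{ij}|^\lambda\nu_j^\lambda\{1+\operatorname{sign}(\psi_{ij})\kappa_j\}}{\sum_k|\psi_{ik}|^\lambda\nu_k^\lambda\{1+\operatorname{sign}(\psi_{ik})\kappa_k\}},
$$

which is Theorem 4.1 of Yoo et al. In their setting, where $G=0$, and for $|\kappa_j|\le\bar\kappa<1$, Theorem 3.1 gives in particular

$$
|\chi(u)-\chi|\le C\{\chi\,r_\lambda(p)+p\}. \tag{5}
$$

Here $C$ depends only on $\lambda$ and $\bar\kappa$, whatever the number of innovations and their loadings.

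### 3.2 Tail-equivalent innovations

Now fix a model with $m=2$, a common index $\lambda$ and $\sup_j|\kappa_j|<1$, whose loadings $\psi_j$ span $\mathbb R^2$. Rescale the coordinates so that $\Pi(O_i)=1$. For $\ell\in\mathcal P$, define the weight and the gap

$$
\chi_\ell=\min_iv_{i\ell}^\lambda,\qquad g_\ell=1-\frac{\min_iv_{i\ell}}{\max_iv_{i\ell}} .
$$

Then $\chi=\sum_\ell\chi_\ell$. Let $I_\ell$ be the set of coordinates attaining the minimum. Choose $i(\ell)\in I_\ell$, let $i'(\ell)$ be the other coordinate, and put

$$
W_\ell(z)=z_{i(\ell)}-(1-g_\ell)z_{i'(\ell)} .
$$

A ray with $g_\ell=0$ is a *tie*: a jump along it reaches both thresholds at once. The presence of ties and near ties is measured by

$$
\mathcal E=\sum_{\ell\in\mathcal P}\chi_\ell U(g_\ell)\in[0,\infty],\qquad
U(g)=\begin{cases}1,&\lambda<1,\\ \log(e/g),&\lambda=1,\\ g^{1-\lambda},&\lambda>1.\end{cases}
$$

**Theorem 3.2 (Rate of convergence for tail-equivalent innovations).** *Under these assumptions, $\chi(u)-\chi=O(p)$ as $p\to0$ if and only if $\mathcal E<\infty$. More precisely:*

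*(i) If $\mathcal E<\infty$, then $\chi(u)=\chi+\chi^{(1)}p+o(p)$, where*

$$
\chi^{(1)}=\lim_{\delta\downarrow0}\Big\{V_\delta(\Pi,O)-\sum_\ell\chi_\ell\max_{i\in I_\ell}V_\delta(\Pi,O_i)\Big\}.
$$

*If $\chi=0$, then $\chi^{(1)}>0$.*

*(ii) If $\mathcal E=\infty$, then $\{\chi-\chi(u)\}/p\to\infty$. With $Z=p^{1/\lambda}X$,*

$$
\chi-\chi(u)\sim\lambda\sum_\ell\chi_\ell\,\mathrm E\min\big[\{W_\ell(Z-\theta)-g_\ell\}_+,1\big]
\asymp p\sum_\ell\chi_\ell\,U\{g_\ell\vee r_\lambda(p)\}.
$$

*(iii) If $\lambda>1$ and $X$ is centred to have mean zero, then*

$$
\chi-\chi(u)=\lambda\sum_\ell\chi_\ell\,\mathrm E\{p^{1/\lambda}W_\ell(X)-g_\ell\}_++O(p).
$$

For finitely many innovations, this leaves three cases. If $\lambda<1$ or there is no tie, part (i) applies. If $\lambda=1$ and there is a tie, then $\chi-\chi(u)\asymp p\log(1/p)$. If $\lambda>1$ and the ties have total weight $\chi_0>0$, then dominated convergence in (iii) gives

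$$
\chi-\chi(u)\sim\tfrac12\lambda\,\chi_0\,\mathrm E|X_1-X_2|\;p^{1/\lambda}. \tag{6}
$$

Together with the case of independent coordinates, where $\chi(u)=p$, this shows that the worst-case order $r_\lambda(p)$ in (5) is optimal for every $\lambda$.

### 3.3 Innovations with different indices

Lighter stable innovations disappear from the limit, but they can do so very slowly.

**Corollary 3.3 (Effect of the second tail index).** *Let $m=2$ and $\sup_j|\kappa_j|<1$. Suppose that the indices take finitely many values, the smallest two being $\lambda<\lambda'$, and that both coordinates load on innovations of index $\lambda$. Rescale, and define $\chi$, $\chi_\ell$ and $I_\ell$, as in Section 3.2 using only the rays of index $\lambda$. Let $\Pi'$ be the Lévy measure of the rays of index $\lambda'$. If $\lambda'<\lambda+\min(\lambda,1)$, which is automatic for $\lambda\ge1$, then*

$$
\chi(u)=\chi+\Big\{\Pi'(O)-\sum_\ell\chi_\ell\max_{i\in I_\ell}\Pi'(O_i)\Big\}p^{\lambda'/\lambda-1}+o(p^{\lambda'/\lambda-1}).
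$$

### 3.4 Long-term extremal dependence

In the stationary model, old innovations line up along the dominant eigenvectors of $M$, and their gaps may tend to zero. Suppose that $M$ is non-defective with real eigenvalues, as it is when $M$ is symmetric.

Fix a stable knot and a parity, and let $n\to\infty$ through integers of that parity. Let $(\psi_{1n},\psi_{2n})$ be the rescaled loadings of the innovation at that knot and time $-n$. Call this class *merging* if $\psi_{1n}/\psi_{2n}\to1$. If there are no ties, a merging class satisfies

$$
|\psi_{1n}|\asymp a^n,\qquad|\psi_{1n}-\psi_{2n}|\asymp b^n,
$$

where $0<b<a<1$ are moduli of eigenvalues of $M$ (see Appendix D). Let $\vartheta$ be the minimum of $\log(1/a)/\log(a/b)$ over the merging classes, with $\vartheta=\infty$ if there are none.

**Theorem 3.4 (Rate of convergence in the stationary model).** *Let $X$ be a space-time pair from such a model. Suppose that it satisfies the assumptions of Section 3.2 with $1<\lambda<2$ and has no ties. Then*

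$$
\chi-\chi(u)\asymp\begin{cases}p^{1/\lambda+\vartheta},&\vartheta<1-1/\lambda,\\ p\log(1/p),&\vartheta=1-1/\lambda,\end{cases}
$$

*and Theorem 3.2(i) applies if $\vartheta>1-1/\lambda$.*

The uniformity in Theorem 3.1 also lets the lag vary with the level. The next result sharpens Theorem 4.4 of Yoo et al. in the stationary stable case, and $M$ may be defective or have complex eigenvalues.

**Corollary 3.5 (Joint limit in lag and level).** *Consider the stationary model with a common stable index and $|\kappa_k|<1$ at every stable knot. Suppose that $Y_0(s)$ and $Y_0(s')$ each load on a stable innovation. Let $\chi_\Delta(u)$ and $\chi_\Delta$ refer to the pair $\{Y_0(s),Y_\Delta(s')\}$. Then $\chi_\Delta\to0$, and*

$$
\chi_\Delta(u)\sim\chi_\Delta+(1-u)
$$

*as $\Delta\to\infty$ and $u\to1$ at arbitrary relative speeds.*

### 3.5 Examples

Ties arise naturally from symmetry. Suppose that two sites share one knot and each has one knot of its own, so that $X_i=w_0+w_i$ with independent, identically distributed innovations. The shared ray is a tie, and $\chi=1/2$. For $\lambda>1$, (6) shows that $\chi(u)$ approaches $1/2$ from below at rate $p^{1/\lambda}$.

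The dynamics can create near ties even when there is no tie. Take two sites with $\Phi$ the identity, no measurement error, and independent, identically distributed symmetric stable innovations of index $\lambda\in(1,2)$. Let

$$
M=\frac12\begin{pmatrix}a+b&a-b\\ a-b&a+b\end{pmatrix},\qquad 0<b<a<1,
$$

and let $X=Y_0$ in the stationary model. Put $\varrho=a/b$ and $\vartheta=\log(1/a)/\log\varrho$.

**Proposition 3.6 (Log-periodic convergence).** *If $\vartheta<1-1/\lambda$, there is a continuous, positive, non-constant function $Q$ of period one such that*

$$
\chi-\chi(u)\sim p^{1/\lambda+\vartheta}\,Q\Big\{\frac{\log(1/p)}{\lambda\log\varrho}\Big\}.
$$

*In particular, $\chi-\chi(u)$ is not regularly varying in $p$.*

As $a$ and $b$ vary, the exponent takes every value in $(1/\lambda,1)$. For instance, $\lambda=1.8$, $a=0.9$ and $b=0.5$ give an exponent of about $0.735$. The same model started at any finite time has no ties and falls under Theorem 3.2(i).

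## 4 Discussion and conclusion

The limit $\chi$ is determined by single large innovations. The correction at a finite level comes from pairs of large innovations, from lighter stable components, and from ordinary fluctuations that decide whether a jump along a nearly tied ray crosses both thresholds. For $\lambda\ge1$ the last effect can dominate, and then $\chi(u)$ understates $\chi$. Proposition 3.6 shows that bias corrections built on a regularly varying second-order term (e.g., Fougères et al., 2015) cannot be taken for granted in these models.

Several questions remain. We do not claim that the remainder in (4) is optimal, and we do not characterize when $\chi^{(1)}=0$. Theorem 3.2 covers transition matrices with complex eigenvalues, but evaluating $\mathcal E$ then requires Diophantine information about their arguments. Variance-gamma innovations are not treated here.

## Appendix A. Proof of the uniform expansion

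Constants in this appendix depend only on $(m,\lambda_-,\lambda_+,C_0)$, and $p$ is small. Until the proof of Theorem 3.1, $I$ is arbitrary, and we use only (3) and the ray form (1) of $\Lambda$. Note that $L\le q$, $p\le r$ and $p^{1/\lambda_+}\le r$. Integration along the rays gives, for $0<t\le1$,

$$
|\Lambda_t|\le qt^{-\lambda_+},\qquad
\int_{\|z\|\le t}\|z\|^2d\Lambda\le Cqt^{2-\lambda_+},\qquad
\int_{t<\|z\|\le1}\|z\|\,d\Lambda\le2q\int_t^1s^{-\lambda_+}ds. \tag{7}
$$

The function $\varphi$ is $2L$-Lipschitz and satisfies $|\varphi(z)|\le2L\min(\|z\|,1)$.

Let $H_\ell(t)=(1-t)^{-\lambda_\ell}-1-\lambda_\ell t$ on $[-1/4,1/4]$, extended continuously by constants outside this interval. Put $H(z)=\sum_{\mathcal P}L_\ell H_\ell\{\varphi_\ell(z)\}$. By (2),

$$
\Lambda(O-z)=L+\varphi(z)+H(z),\qquad\|z\|\le1/4. \tag{8}
$$

We have $H(0)=0$ and $|H|\le CL$. Since $|H_\ell'(t)|\le C|t|$, we also have

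$$
|H(z)-H(z')|\le CL(\|z\|+\|z'\|)\|z-z'\|\qquad\text{for all }z,z'. \tag{9}
$$

**Lemma A.1.** *The limit $D$ exists, and for $0<\delta\le1/4$,*

$$
D=V_\delta(\Lambda,O)-\int\varphi\,d\Lambda_\delta+\int_{\|z\|\le\delta}H\,d\Lambda. \tag{10}
$$

*In particular, $D=\frac12(\Lambda_{1/4}\otimes\Lambda_{1/4})\{z+z'\in O\}+O(Lp)=O(p^2)$.*

*Proof.* Let $\delta'<\delta$. Two jumps of norm at most $\delta$ cannot sum to a point of $O$. Also, $\Lambda_\delta(O-z)=\Lambda(O-z)$ for $\|z\|\le\delta$. Lowering the cutoff from $\delta$ to $\delta'$ therefore changes $V_\delta-\int\varphi\,d\Lambda_\delta$ by

$$
\int_{\delta'<\|z\|\le\delta}\{\Lambda(O-z)-L-\varphi(z)\}\,d\Lambda=\int_{\delta'<\|z\|\le\delta}H\,d\Lambda .
$$

By (9), $|H(z)|\le CL\|z\|^2$, so (7) allows $\delta'\downarrow0$. The last assertion follows by taking $\delta=1/4$. ∎

Fix $\delta=1/36$ for the rest of this appendix. Write $Z=B+R$, where $B$ is the sum of the jumps of norm exceeding $\delta$. The vectors $B$ and $R$ are independent.

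**Lemma A.2.** *We have $\mathrm E\|R\|=O(r)$, $\Pr(\|R\|>1/4)=O(p^3)$, and*

$$
\mathrm EH(R)=\int_{\|z\|\le\delta}H\,d\Lambda+O(pr^2).
$$

*Proof.* Let $\eta=p^{1/\lambda_+}$. By (7),

$$
\int_{\eta<\|z\|\le1}\|z\|\,d\Lambda=O(r),\qquad\int_{\|z\|\le\eta}\|z\|^2d\Lambda=O(r^2). \tag{11}
$$

Write $R=R'+B'$, where $B'$ is the sum of the jumps $z_1,z_2,\dots$ with norm in $(\eta,\delta]$. The vector $R'$ is independent of $B'$. It consists of a constant of size $O(r)$, the Gaussian part, and the compensated jumps of norm at most $\eta$. Thus $\mathrm E\|R'\|^2=O(r^2)$ and $\mathrm E\|B'\|=O(r)$, which proves the first claim.

By (9) and independence, $\mathrm EH(R)=\mathrm EH(B')+O(pr^2)$. If $\|z'\|\le\|z\|$, applying (9) to $H(z+z')-H(z)$ and to $H(z')$ gives

$$
|H(z+z')-H(z)-H(z')|\le CL\|z\|\|z'\| .
$$

This bound is symmetric, so it holds for all $z,z'$. Adding the jumps one at a time yields

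$$
\Big|H(B')-\sum_kH(z_k)\Big|\le CL\sum_{k<k'}\|z_k\|\|z_{k'}\| .
$$

By the Poisson moment formula and (11), the right side has mean $O(pr^2)$. Hence $\mathrm EH(B')=\int_{\eta<\|z\|\le\delta}H\,d\Lambda+O(pr^2)$. The integral of $|H|$ over $\|z\|\le\eta$ is also $O(pr^2)$. This proves the third claim.

For the second, write $R$ as the sum of a constant of size $O(r)$, the Gaussian part, and the compensated sum $R^0$ of jumps of norm at most $\delta$. The constant has norm below $1/12$. The Gaussian part exceeds $1/12$ in norm with probability $O(p^3)$, since its variances are $O(p)$. For $t=\delta^{-1}\log(1/p)$,

$$
\log\mathrm Ee^{\pm tR_i^0}=\int_{\|z\|\le\delta}(e^{\pm tz_i}-1\mp tz_i)\,d\Lambda\le\delta^{-2}e^{t\delta}\int_{\|z\|\le\delta}\|z\|^2d\Lambda\le C .
$$

Markov's inequality gives $\Pr(|R^0_i|>1/12)\le Cp^{1/(12\delta)}=Cp^3$. ∎

**Proposition A.3.** $\Pr(Z\in O)=L+D+\mathrm E\varphi(Z)+O(pr^2)$.

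*Proof.* The number of jumps in $B$ is Poisson with mean $|\Lambda_\delta|=O(p)$, and $\Pr(R\in O)=O(p^3)$. Therefore

$$
\Pr(Z\in O)=e^{-|\Lambda_\delta|}\Big[\mathrm E\Lambda_\delta(O-R)+\tfrac12\mathrm E(\Lambda_\delta\otimes\Lambda_\delta)\{z+z'\in O-R\}\Big]+O(p^3). \tag{12}
$$

By (8) and Lemma A.2, the first expectation is

$$
L+\mathrm E\varphi(R)+\int_{\|z\|\le\delta}H\,d\Lambda+O(pr^2).
$$

Here $\mathrm E\varphi(R)=O(pr)$ and the integral is $O(p^2)$.

For the second expectation, let

$$
T(s)=(\Lambda_\delta\otimes\Lambda_\delta)\Big\{\min_{i\in I}(z_i+z_i')>s\Big\},\qquad
A_t=\{\|z\|>t,\ \|z'\|>t,\ z+z'\in O\}.
$$

Then $T(s)=(\Lambda\otimes\Lambda)(sA_{\delta/s})$. Dilation by $s$ multiplies the contribution of each pair of rays by $s^{-\lambda_\ell-\lambda_{\ell'}}$. Moreover, the measures of $A_{\delta/s}$ and $A_\delta$ differ by at most $\big||\Lambda_{\delta/s}|^2-|\Lambda_\delta|^2\big|$. It follows that

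$$
|T(s)-T(1)|\le Cp^2|s-1|,\qquad|s-1|\le1/4 .
$$

The variable in the second expectation lies between $T(1+\|R\|)$ and $T(1-\|R\|)$, and it is always $O(p^2)$. By Lemma A.2, its mean is $T(1)+O(p^2r)$.

Expanding the exponential in (12) now gives

$$
\Pr(Z\in O)=L+V_\delta(\Lambda,O)+\mathrm E\varphi(R)+\int_{\|z\|\le\delta}H\,d\Lambda+O(pr^2).
$$

Finally, condition on the number of jumps in $B$ again. Since $\varphi$ has size and Lipschitz constant $O(p)$,

$$
\mathrm E\varphi(Z)=\mathrm E\varphi(R)+\int\varphi\,d\Lambda_\delta+O(p^2r).
$$

The result follows from (10). ∎

*Proof of Theorem 3.1.* Lemma A.2 gives $\mathrm E\min(\|Z\|,1)=O(r)$ and $\Pr(\|Z\|>1/2)=O(p)$. Put $h_i=\sum_\ell\lambda_\ell(y_{i\ell})_+^{\lambda_\ell}$, which lies in $[\lambda_-p,\lambda_+p]$. With Lemma A.1, we obtain $\|\theta\|\le Cr$ and the other two auxiliary bounds.

A shift of $Z$ of size $O(r)$ preserves (3) with a larger $C_0$, and leaves $L$, $\varphi$ and $D$ unchanged. For $|t|\le|\theta_i|+r$,

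$$
\mathrm E\langle Z_i-t\rangle=\mathrm E\langle Z_i\rangle-t+O(pr), \tag{13}
$$

because truncation matters only when $|Z_i|>1/2$. For $I=\{i\}$ we have $L=p$ and $\varphi(z)=h_i\langle z_i\rangle$. Proposition A.3 and (13) therefore give

$$
\Pr(Z_i>1+t)=p+h_i(\theta_i-t)+O(pr^2).
$$

Take $t=\theta_i\pm C'r^2$ with $C'$ a large constant. Since $Z_i$ has a continuous distribution, there is $t_i=\theta_i+O(r^2)$ with $\Pr(Z_i>1+t_i)=p$.

Thus $p\chi(u)=\Pr\{Z-(t_1,\dots,t_m)\in O\}$. Apply Proposition A.3 to this shifted vector. Replacing the shift by $\theta$ changes the mean of $\varphi$ by $O(pr^2)$, which proves (4). ∎

## Appendix B. The case of a common tail index

*Proof of Theorem 3.2.* Constants may now depend on the model. Take $Z=p^{1/\lambda}X$ and $r=r_\lambda(p)$. The drift of $Z$ has size at most

$$
Cp^{1/\lambda}\Big(1+\int_1^{p^{-1/\lambda}}t^{-\lambda}dt\Big)=O(r), \tag{14}
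$$

so (3) holds. We have $\Lambda=p\Pi$. Let $\bar\varphi$, $\bar D$ and $\bar D_i$ denote the quantities of Section 3.1 computed from $\Pi$. Theorem 3.1 becomes

$$
\chi(u)=\chi+p\bar D+\mathrm E\bar\varphi(Z-\theta)+O(r^2),\qquad
\theta_i=\mathrm E\langle Z_i\rangle+p\bar D_i/\lambda. \tag{15}
$$

**The case $\lambda<1$.** Let $f$ be bounded and Lipschitz with $f(0)=0$, and let $\zeta=O(p)$ be deterministic. We claim that

$$
\mathrm Ef(Z-\zeta)=f(-\zeta)+p\int f\,d\Pi+o(p). \tag{16}
$$

Split $Z=B+R$ at an arbitrary fixed cutoff $\delta$. The small jumps are summable, so $\mathrm E\|R\|\le Cp\delta^{1-\lambda}+O(p^{1/\lambda})$. Conditioning on the number of large jumps gives

$$
\mathrm Ef(B-\zeta)=f(-\zeta)+p\int f\,d\Pi_\delta+O_\delta(p^2).
$$

Letting $p\to0$ and then $\delta\to0$ proves (16).

Since $\bar\varphi$ and $\langle z_i\rangle$ are $\Pi$-integrable, the limits

$$
V=\lim_{\delta\downarrow0} V_\delta(\Pi,O)=\bar D+\int\bar\varphi\,d\Pi,\qquad
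V_i=\lim_{\delta\downarrow0} V_\delta(\Pi,O_i)=\bar D_i+\lambda\int\langle z_i\rangle\,d\Pi
$$

exist. By (16), $\theta_i/p\to V_i/\lambda$. For fixed $\ell$ and small $p$, we have $\varphi_\ell(-\theta)=-\max_{i\in I_\ell}\theta_i$. Dominated convergence gives $\bar\varphi(-\theta)/p\to-\sum_\ell\chi_\ell\max_{i\in I_\ell}V_i$. Applying (16) to $\bar\varphi$ in (15) proves the expansion in (i).

**The case $\lambda\ge1$.** Here we use $\varphi_\ell(z)=z_{i(\ell)}-\{W_\ell(z)-g_\ell\}_+$. Define

$$
e_\ell(z)=\langle z_{i(\ell)}\rangle-\langle\varphi_\ell(z)\rangle\in[0,2].
$$

This function is $2$-Lipschitz and equals $\{W_\ell(z)-g_\ell\}_+$ for $\|z\|\le1$. By (13), $\lambda\mathrm E\langle Z_i-\theta_i\rangle=-p\bar D_i+O(pr)$. Hence (15) becomes

$$
\chi(u)=\chi+p\Big(\bar D-\sum_\ell\chi_\ell\bar D_{i(\ell)}\Big)-\lambda\sum_\ell\chi_\ell\mathrm Ee_\ell(Z-\theta)+O(r^2). \tag{17}
$$

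We next show that

$$
\Pr\{W_\ell(X)>t\}\asymp t^{-\lambda},\qquad t\ge1, \tag{18}
$$

uniformly in $\ell$. The upper bound follows from $|W_\ell(X)|\le2\|X\|$. For the lower bound, fix two linearly independent loadings. For each $\ell$, one of them, say $\psi_j$, has $|W_\ell(\psi_j)|$ bounded below by a positive constant independent of $\ell$. Both tails of $w_j$ have order $t^{-\lambda}$. The remainder $W_\ell(X-\psi_jw_j)$ is independent of $w_j$ and is bounded in probability, uniformly in $\ell$. This proves (18).

As $\|\theta\|=O(r)$, (18) implies $\Pr\{W_\ell(Z-\theta)>t\}\asymp pt^{-\lambda}$ for $t\ge C_1r$, with $C_1$ a large constant. Since $r\asymp pU(r)$, we obtain, uniformly in $\ell$,

$$
\mathrm E\min[\{W_\ell(Z-\theta)-g_\ell\}_+,1]=\int_{g_\ell}^{g_\ell+1}\Pr\{W_\ell(Z-\theta)>t\}\,dt\asymp pU(g_\ell\vee r). \tag{19}
$$

The variable on the left equals $e_\ell(Z-\theta)$ unless $\|Z-\theta\|>1/2$. Their means therefore differ by $O(p)$, uniformly in $\ell$.

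If $\mathcal E=\infty$, then $\sum_\ell\chi_\ell U(g_\ell\vee r)\to\infty$ by monotone convergence. Equations (17) and (19) prove (ii).

If $\mathcal E<\infty$, every gap is positive. Each $e_\ell$ is then bounded, continuous and zero near the origin. The vector $X$ is regularly varying with limit measure $\Pi$, and $\theta\to0$, so $p^{-1}\mathrm Ee_\ell(Z-\theta)\to\int e_\ell\,d\Pi$. By (19), these ratios are bounded by $CU(g_\ell)$. Dominated convergence in (17) gives

$$
\frac{\chi(u)-\chi}{p}\longrightarrow\bar D-\sum_\ell\chi_\ell\bar D_{i(\ell)}-\lambda\sum_\ell\chi_\ell\int e_\ell\,d\Pi .
$$

Insert the definitions of $\bar D$ and $\bar D_i$, and use $\bar\varphi=\lambda\sum_\ell\chi_\ell(\langle z_{i(\ell)}\rangle-e_\ell)$. The integrals against $\Pi_\delta$ cancel in the limit, leaving $\chi^{(1)}$.

For (iii), note that $\mathrm E\{\|Z\|;\|Z\|>1\}=O(p)$ when $\lambda>1$. Since $\mathrm EZ=0$, this gives $\theta=O(p)$. It also gives $\mathrm Ee_\ell(Z-\theta)=\mathrm E\{W_\ell(Z)-g_\ell\}_++O(p)$, uniformly in $\ell$. Now use (17).

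**Positivity when $\chi=0$.** For any $\lambda$, we then have $\chi^{(1)}=\frac12(\Pi\otimes\Pi)\{z+z'\in O\}$. Write $(2,2)$ as a linear combination of two linearly independent loadings. Both coefficients are non-zero, because no ray lies in the open positive quadrant. Each innovation has jumps of both signs, so a neighbourhood of this pair of coefficients has positive measure. ∎

## Appendix C. The case of different tail indices

*Proof of Corollary 3.3.* Put $\pi_p=p^{\lambda'/\lambda-1}$ and $x_i=p^{-1/\lambda}s_i$. The equation defining $x_i$ gives $s_i\to1$ and

$$
s_i^{-\lambda}=1-\Pi'(O_i)\pi_p+o(\pi_p).
$$

By dominated convergence, the rays of index $\lambda$ contribute

$$
\sum_\ell\min_i(v_{i\ell}^\lambda s_i^{-\lambda})=\chi-\pi_p\sum_\ell\chi_\ell\max_{i\in I_\ell}\Pi'(O_i)+o(\pi_p)
$$

to $L/p$. The remaining rays contribute $\pi_p\Pi'(O)+o(\pi_p)$.

Take $\xi=0$. The drift bound (14) still applies, so (3) holds. Since $\Pr(\|X\|>t)=O(t^{-\lambda})$, we have $\mathrm E\min(\|Z\|,1)=O\{r_\lambda(p)\}$, and hence $\theta=O\{r_\lambda(p)\}$. Theorem 3.1 gives $\chi(u)=L/p+O\{r_\lambda(p)\}$. The assumption on $\lambda'$ implies $r_\lambda(p)=o(\pi_p)$. ∎

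## Appendix D. Long-term dependence

*Proof of Theorem 3.4.* For a fixed knot and parity and for large $n$, each of $\psi_{1n}$, $\psi_{2n}$ and $\psi_{1n}-\psi_{2n}$ is a linear combination of $n$th powers of moduli of eigenvalues. Each is therefore either eventually zero or asymptotic to a non-zero multiple of one such power. In a merging class without ties the difference is not eventually zero, which gives $0<b<a$ as stated in Section 3.4.

An innovation contributes a ray to $\mathcal P$ exactly when $\psi_{1n}\psi_{2n}>0$. In that case

$$
\chi_\ell\asymp\min_i|\psi_{in}|^\lambda,\qquad g_\ell=\frac{|\psi_{1n}-\psi_{2n}|}{\max_i|\psi_{in}|}.
$$

A class that is not merging either contributes finitely many rays or has gaps bounded away from zero. Its contribution to $\mathcal E$ is finite, as is that of any finite set of innovations.

For a merging class, put $\varrho=a/b$ and write $a=\varrho^{-\vartheta'}$. Its contribution to $\sum_\ell\chi_\ell U(g_\ell\vee p^{1/\lambda})$ is comparable to

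$$
\sum_n\varrho^{-\lambda\vartheta'n}\big(\varrho^{-n}\vee p^{1/\lambda}\big)^{1-\lambda}.
$$

The terms with $\varrho^{-n}\ge p^{1/\lambda}$ equal $\varrho^{(\lambda-1-\lambda\vartheta')n}$. The other terms have a sum of order $p^{1/\lambda-1+\vartheta'}$. The whole sum therefore has order $p^{1/\lambda-1+\vartheta'}$, $\log(1/p)$ or $1$, according as $\vartheta'$ is less than, equal to or greater than $1-1/\lambda$. There are finitely many classes, so Theorem 3.2 completes the proof. ∎

*Proof of Corollary 3.5.* The margins do not depend on $\Delta$. Rescale them so that $\Pi(O_i)=1$, and centre $Z$ to have zero drift. Then (3) holds with the same $C_0$ for all $\Delta$. Theorem 3.1 and Lemma A.1 give, uniformly in $\Delta$,

$$
\chi_\Delta(u)=\chi_\Delta\{1+O(r)\}+\tfrac12p\,(\Pi_{1/4}\otimes\Pi_{1/4})\{z+z'\in O\}+O(r^2).
$$

Innovations at times $1,\dots,\Delta$ have rays on the second axis. An innovation at time $-n\le0$ has a fixed first loading and a second loading of size $O(\|M^{n+\Delta}\|)$. Powers of $M$ decay geometrically.

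By dominated convergence, $\chi_\Delta\to0$, and $\Pi_{1/4}$ converges weakly to a measure on the two axes with mass one on each $O_i$. Under the square of this limit, the set $\{z+z'\in O\}$ has null boundary and mass two. Since $r^2=o(p)$, the result follows. ∎

## Appendix E. Details of the example

*Proof of Proposition 3.6.* The columns of $M^n$ are $\frac12(a^n\pm b^n,a^n\mp b^n)^\top$, and the two margins are equal. Each $n\ge1$ contributes two rays to $\mathcal P$, with common weight and gap

$$
\chi_n\sim c\,a^{\lambda n},\qquad g_n=\frac{2b^n}{a^n+b^n}\sim2\varrho^{-n},
$$

for some $c>0$. The corresponding variables $W_\ell(X)$ are symmetric stable, with scales $\sigma_n\to\sigma>0$.

Let $S$ have characteristic function $e^{-|t|^\lambda}$, and put $J(t)=\mathrm E(S-t)_+$ and $\varepsilon=p^{1/\lambda}$. By Theorem 3.2(iii),

$$
\chi-\chi(u)=2\lambda\varepsilon\sum_{n\ge1}\chi_n\sigma_nJ\Big(\frac{g_n}{\varepsilon\sigma_n}\Big)+O(p).
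$$

The function $J$ is positive and continuous on $[0,\infty)$, and is asymptotic to a multiple of $t^{1-\lambda}$. Hence $J(st)/J(t)\to1$ as $s\to1$, uniformly in $t$. Each fixed $n$ contributes $O(p)=o(p^{1/\lambda+\vartheta})$. We may therefore replace $\chi_n$, $g_n$ and $\sigma_n$ by their asymptotic equivalents. Extending the resulting sum to $n\le0$ adds $O(p)$, because $\lambda\vartheta<\lambda-1$.

With $y=\log_\varrho\{2/(\varepsilon\sigma)\}$ and a constant $c'>0$, we obtain

$$
\chi-\chi(u)\sim c'p^{1/\lambda+\vartheta}Q_0(y),\qquad
Q_0(y)=\sum_{n\in\mathbb Z}\varrho^{\lambda\vartheta(y-n)}J(\varrho^{y-n}).
$$

The series converges locally uniformly, so $Q_0$ is continuous, positive and of period one. With $z=\lambda\vartheta+2\pi\mathrm i/\log\varrho$, its first Fourier coefficient is

$$
\int_0^1Q_0(y)e^{2\pi\mathrm iy}dy=\frac1{\log\varrho}\int_0^\infty t^{z-1}J(t)\,dt=\frac{\mathrm E|S|^{z+1}}{2z(z+1)\log\varrho}.
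$$

The moment formula

$$
\mathrm E|S|^\zeta=\frac{2^\zeta\,\Gamma\{(1+\zeta)/2\}\,\Gamma(1-\zeta/\lambda)}{\sqrt\pi\,\Gamma(1-\zeta/2)}
$$

holds for $-1<\zeta<\lambda$ (Sato, 1999, Section 25). It extends by analyticity to $-1<\operatorname{Re}\zeta<\lambda$, and it has no non-real zeros. Thus $Q_0$ is not constant. The function $Q$ is a translate of $c'Q_0$.

If $\chi-\chi(u)$ were regularly varying, its index would be $1/\lambda+\vartheta$, since $Q$ is bounded away from zero and infinity. We would then have $Q(y+s)/Q(y)\to1$ as $y\to\infty$ for every $s$. By periodicity $Q$ would be constant, a contradiction. ∎

## References

Barbe, Ph. and McCormick, W. P. (2009). Asymptotic expansions for infinite weighted convolutions of heavy tail distributions and applications. *Memoirs of the American Mathematical Society*, 197.

Cooley, D. and Thibaud, E. (2019). Decompositions of dependence for high-dimensional extremes. *Biometrika*, 106:587–604.

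Das, B., Fasen-Hartmann, V. and Klüppelberg, C. (2022). Tail probabilities of random linear functions of regularly varying random vectors. *Extremes*, 25. arXiv:1904.06824.

Figueroa-López, J. E. and Houdré, C. (2009). Small-time expansions for the transition distributions of Lévy processes. *Stochastic Processes and their Applications*, 119:3862–3889.

Forsström, M. P. and Steif, J. E. (2020). A formula for hidden regular variation behavior for symmetric stable distributions. *Extremes*, 23:667–691.

Fougères, A.-L., de Haan, L. and Mercadier, C. (2015). Bias correction in multivariate extremes. *Annals of Statistics*, 43:903–934.

Fung, T. and Seneta, E. (2013). Convergence rate to a lower tail dependence coefficient of a skew-$t$ distribution. arXiv:1312.0983.

Geluk, J., de Haan, L., Resnick, S. and Stărică, C. (1997). Second-order regular variation, convolution and the central limit theorem. *Stochastic Processes and their Applications*, 69:139–159.

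Houdré, C. and Marchal, P. (2004). On the concentration of measure phenomenon for stable and related random vectors. *Annals of Probability*, 32:1496–1508.

Hult, H. and Samorodnitsky, G. (2008). Tail probabilities for infinite series of regularly varying random vectors. *Bernoulli*, 14:838–864.

Mijatović, A. and Tankov, P. (2016). A new look at short-term implied volatility in asset price models with jumps. *Mathematical Finance*, 26:149–183.

Resnick, S. I. and Roy, J. (2014). Hidden regular variation of moving average processes with heavy-tailed innovations. *Journal of Applied Probability*, 51A. arXiv:1309.7909.

Samorodnitsky, G. and Taqqu, M. S. (1994). *Stable Non-Gaussian Random Processes*. Chapman & Hall.

Sato, K. (1999). *Lévy Processes and Infinitely Divisible Distributions*. Cambridge University Press.

Yoo, M., Zhang, L., Wikle, C. K. and Opitz, T. (2025). Modeling high and low extremes with a novel dynamic spatio-temporal model. arXiv:2508.01481.
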